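# Periodic Patrols on Arbitrary Networks: The Sharp Price of Periodicity and a Fixed-Parameter Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the patrolling game of Alpern, Morton and Papadaki (2011), a Patroller walks on an undirected graph with $n$ nodes and tries to visit the attacked node during an attack of duration $m$. Alpern, Lidbetter and Papadaki (2017) analyzed patrols of prescribed period $T$ when $m=2$. We treat every graph and all $2\le m\le T$. We find the exact worst-case ratio of the periodic value to the value with unrestricted patrols. The ratio is at least $1-(m-1)/(2T)$ for any number of Patrollers, and large circles are a worst case. We then show that the game with one Patroller can be solved exactly in time $2^{O(m\log m)}(n+\log T)^{O(1)}$. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(m\log m)$. Finally, for even $T<n$, we solve the game on the circle for any number of Patrollers.

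## 1 Introduction

The patrolling game is a win-lose game on a graph. The Attacker needs $m$ consecutive time steps at a node of his choice, and the Patroller wins by visiting that node during one of them. In the *one-off* game, play lasts for a fixed horizon. In the *periodic* game, the Patroller must repeat his walk every $T$ steps, as when a shift has to finish where it began.

Alpern, Lidbetter and Papadaki (2017) solved the periodic game for $m=2$, on all graphs when $T$ is even and on lines for every $T$. They left longer attacks open. For lines with $m=2$ they also examined the limit of large $T$ and the effect of adding Patrollers. This paper answers two questions raised by their work, for all graphs and all $2\le m\le T$.

The first is how much protection is lost by prescribing the period. We prove that the Patroller always keeps at least the fraction $\rho(m,T)$ in Table 1 of his unrestricted value, and that no larger fraction can be guaranteed (Theorems 5 and 7). When $T\ge 2m-1$, the same number is the worst-case ratio between the periodic game and the one-off game of horizon $T$. The proof folds an optimal one-off patrol back on itself, by a rule that does not depend on the graph.

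| Case | Worst-case ratio $\rho(m,T)$ |
|---|---|
| $T$ odd | $1-(m-1)/(2T)$ |
| $T$ even, $m$ even | $1-(m-2)/(2T)$ |
| $T$ even, $m$ odd | $1-(m-1)^2/(2mT)$ |

*Table 1: The price of periodicity.*

The second question is how to solve the game for longer attacks. We give an exact algorithm for one Patroller whose running time is $2^{O(m\log m)}$ times a fixed polynomial in $n$ and $\log T$ (Theorem 10). The order of the exponent is optimal under the Exponential Time Hypothesis (Theorem 12). Both results also hold for the unrestricted value.

Section 2 discusses earlier work and Section 3 sets up the games. Section 4 determines the price of periodicity. Section 5 contains the algorithm and the matching lower bound. Section 6 treats teams of Patrollers, and Section 7 lists some open questions.

## 2 Literature review

Both games are due to Alpern et al. (2011), who proved the upper bound $m/n$ and solved the one-off game on Hamiltonian graphs. Papadaki et al. (2016) solved the one-off game on the line for long horizons. For $m=2$, Alpern et al. (2017) showed that the value for even $T$ is the reciprocal of the fractional covering number. On bipartite graphs, they showed that an odd period retains at least the fraction $(2T-1)/(2T)$ of this value. The factors $1$ and $(2T-1)/(2T)$ are the case $m=2$ of Table 1.

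Those authors also remark that a patrol can be closed by walking back to its start, at a cost governed by the diameter of the graph. Our bound has no such dependence. Retracing a path is a familiar device in deterministic patrolling, where it gives constant-factor guarantees (see, for example, Pasqualetti et al. 2012).

Lin et al. (2013) solve long-run patrol problems by a linear program whose states record the recent history of the patrol. For our game this gives $2^{O(m)}n$ states on graphs of bounded degree, but $n^{\Theta(m)}$ states on large dense graphs. We remove $m$ from the exponent of $n$ by adapting the color coding of Alon et al. (1995).

The closest work to Section 5 is by Fluschnik et al. (2024). They seek a walk between two terminals of a vertex-colored digraph in which no color recurs within $r$ steps. They obtain an algorithm with parameter dependence $2^{O(r\log r)}$ and a matching conditional lower bound. Our reduction borrows their idea of storing a permutation in the order of recent visits. The patrolling game has no colors, directions or terminals, so the constraints must instead be enforced by the need to protect all nodes equally. For this we use a variant of the exclusive-or gadget of Garey et al. (1976). Our algorithm differs from theirs, and handles partial payoffs and closed walks whose length is given in binary.

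## 3 Formal Definition of the Patrolling Games

Let $Q$ be an undirected graph with nodes $1,\dots,n$, and let $2\le m\le T$. A *walk* is a sequence of nodes in which consecutive terms are equal or adjacent. A *window* is a set of $m$ consecutive times. An attack consists of a node $i$ and a window $J$, and the walk $w$ intercepts it if $i\in w(J)$. The Patroller maximizes the probability of interception and the Attacker minimizes it.

In the periodic game, a *patrol* is a walk with $w(t+T)=w(t)$ for all integers $t$. Windows are taken modulo $T$, so there are $nT$ attacks. We write $V^p(T)$ for the value. In the one-off game with horizon $H\ge m$, the walk and the window are confined to the times $1,\dots,H$. We write $V^o(H)$ for its value.

Restricting a walk to a shorter time interval shows that $V^o(H)$ is nonincreasing and that $V^p(T)\le V^o(H)$ for all $T$ and $H$. The *unrestricted value* $V^\infty=\lim_{H\to\infty}V^o(H)$ therefore satisfies
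$$V^p(T)\le V^\infty\le V^o(H).\tag{1}$$

It is convenient to count interceptions by return times. The *gap* $g(t)$ of a patrol $w$ is the least $j\ge1$ with $w(t-j)=w(t)$. The *credit* at time $t$ is $c(t)=\min\{g(t),m\}$. Let $a_i(w)$ be the total credit of the visits to $i$ in one period. A patrol is *clean* if all its gaps are at least $m$.

**Lemma 1.** *The patrol $w$ intercepts exactly $a_i(w)$ attacks at node $i$, and*
$$V^p(T)=\max\,\min_i\,\mathbb E[a_i(w)]/T,$$
*where the maximum is over mixtures of patrols. Also $V^p(T)\le m/n$, with equality if and only if some mixture of clean patrols visits all nodes equally often in expectation.*

**Proof.** The windows in which $t$ is the first visit to $w(t)$ are those starting at $t-j$ with $0\le j<c(t)$. This gives the count. A uniformly random starting time for the attack holds the Patroller to the stated expression, and a uniformly random time shift of the patrol achieves it.

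Finally, $\sum_i a_i(w)\le mT$, with equality exactly when $w$ is clean. In that case $a_i(w)$ is $m$ times the number of visits to $i$. ∎

The total number of attacks intercepted by $w$ will be denoted by
$$P(w)=\sum_{t=1}^T c(t)=\sum_J|w(J)|.$$

## 4 The Price of Periodicity on General Graphs

Put
$$\lambda=\begin{cases}m(m-1)/2,&T\text{ odd},\\ \lfloor (m-1)^2/2\rfloor,&T\text{ even},\end{cases}\qquad\qquad \rho=1-\frac{\lambda}{mT}.$$
This is the ratio $\rho(m,T)$ of Table 1, and $\rho\ge1-(m-1)/(2T)$ in every case.

### 4.1 Folded patrols

**Definition 2.** The **zigzag** is the $T$-periodic walk on the integers whose position $z(t)$ is the distance from $t$ to the nearest multiple of $T$. Given a walk $w$ on $Q$ with horizon $\lfloor T/2\rfloor+m$, its **fold** is the random patrol
$$w'(t)=w\big(\alpha+z(t+\beta)\big),$$
where $\alpha\in\{1,\dots,m\}$ and $\beta\in\{1,\dots,T\}$ are uniform and independent.

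The fold runs forwards and backwards along a random segment of $w$. It is a valid patrol because $Q$ is undirected. We first compute the effect of its two turns.

**Lemma 3.** $P(z)=mT-\lambda=\rho mT$.

**Proof.** A point $j$ with $0<j<T/2$ has gaps $2j$ and $T-2j$. The point $0$ has gap $T$, as does $T/2$ when $T$ is even. For odd $T$ the gaps are thus $1,2,\dots,T$, once each. For even $T$ they are $2,4,\dots,T$, twice each. Since $m\le T$, summing $(m-g)^+$ over the gaps gives $\lambda$ in both cases. ∎

Near a turn, a window of the fold covers fewer than $m$ times of the original walk. A one-off strategy gives no guarantee for an individual short interval. The next lemma recovers a guarantee by averaging over $\alpha$.

**Lemma 4.** *Let $1\le r\le m$ and $S\subseteq\mathbb Z$. The number of $\alpha\in\{1,\dots,m\}$ for which $[\alpha,\alpha+r-1]$ meets $S$ is at least the number of $\gamma\in\{1,\dots,r\}$ for which $[\gamma,\gamma+m-1]$ meets $S$.*

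**Proof.** If $S$ contains a point $s\in[r,m]$, then the $r$ values $\alpha=s-r+1,\dots,s$ all qualify, which suffices.

Otherwise, let $s_1$ be the largest point of $S\cap[1,r-1]$, or $0$ if there is none. Let $s_2$ be the smallest point of $S\cap[m+1,m+r-1]$, or $m+r$ if there is none. Put $u=m+r-s_2$. For both $\alpha$ and $\gamma$, the qualifying values are the first $s_1$ and the last $u$ in the range. The two counts are therefore $\min\{m,s_1+u\}$ and $\min\{r,s_1+u\}$. ∎

**Theorem 5.** *For every graph, all $2\le m\le T$ and every $H\ge\lfloor T/2\rfloor+m$,*
$$V^p(T)\ge\rho\,V^o(H)\ge\rho\,V^\infty.$$
*In particular, $V^p(T)\ge\rho\,V^o(T)$ whenever $T\ge2m-1$.*

**Proof.** By monotonicity we may take $H=\lfloor T/2\rfloor+m$. Draw $w$ from an optimal one-off strategy and play its fold. Fix an attack $(i,J)$ and condition on $\beta$. The set $z(J+\beta)$ is an integer interval $[l,l+r-1]\subseteq[0,\lfloor T/2\rfloor]$ with $r\le m$.

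Let $S=\{s:w(l+s)=i\}$. The fold intercepts the attack exactly when $[\alpha,\alpha+r-1]$ meets $S$. For each $\gamma\in\{1,\dots,r\}$, the window $[l+\gamma,l+\gamma+m-1]$ lies in $[1,H]$. Hence $[\gamma,\gamma+m-1]$ meets $S$ with probability at least $V^o(H)$.

By Lemma 4, the conditional interception probability is at least $(r/m)V^o(H)$. By Lemma 3, the average of $r$ over $\beta$ is $P(z)/T=\rho m$. This proves the first inequality, and the second follows from (1). ∎

For example, suppose that a step takes one hour, an attack takes $m=5$ hours, and patrols must repeat daily. Then $T=24$ and $\rho=14/15$. The daily schedule costs at most one fifteenth of the interception probability, however large the network is.

### 4.2 The circle is a worst case

To prove sharpness, we show that no closed walk on the integers does better than the zigzag.

**Lemma 6.** *Every $T$-periodic walk $w$ on $\mathbb Z$ satisfies $P(w)\le mT-\lambda$.*

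**Proof.** Put $d=m-1$ and $e=\min\{d,T-d\}\ge1$. On the real interval $[0,T]$ define
$$\delta(x)=\min\{x,T-x\},\qquad f(x)=\min\{\delta(x),e\}.$$

Consider an edge $(y-1,y)$ used by $w$. Suppose that there are $x_y$ times per period with $w(t)\ge y$, forming $q_y$ arcs of the time circle. The edge is then crossed $2q_y$ times. So $2\sum_y q_y=T-b$, where $b$ is the number of steps at which $w$ stays put.

Let $K_y$ count the windows in which the edge is crossed. Then $P(w)=T+\sum_yK_y$. Each crossing lies in $d$ windows. A window counted by $K_y$ also meets both $\{w\ge y\}$ and its complement. Hence
$$K_y\le\min\{2q_yd,\;x_y+q_yd,\;T-x_y+q_yd,\;T\}\le q_yd+\min\{\delta(x_y),q_ye\}.\tag{2}$$

The number of visits to a point is at least the number of arrivals there. At interior points of the range of $w$, this says $x_y-x_{y+1}\ge q_y+q_{y+1}$. At the top and bottom edges it says $x_y\ge q_y$ and $T-x_y\ge q_y$, respectively. The real intervals $[x_y-q_y,x_y+q_y]$ therefore lie in $[0,T]$ and have disjoint interiors.

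Cut the interval for $y$ into $q_y$ pieces of length $2$. Their midpoints $\xi$ are integers in $[1,T-1]$, so $f(\xi)\ge1$. We claim that
$$\min\{\delta(x_y),q_ye\}\le\sum_\xi f(\xi).\tag{3}$$
This is clear if every term equals $e$. Otherwise one term equals $\delta(\xi)\ge\delta(x_y)-(q_y-1)$, and the other terms add up to at least $q_y-1$.

The function $f$ is concave and is linear between consecutive integers. Thus $2f(\xi)$ equals $\int_{\xi-1}^{\xi+1}f$ plus half the decrease in slope at $\xi$. The slope decreases by $2$ in total. Summing over all pieces for all edges gives
$$2\sum f(\xi)\le\int_0^Tf+1=d(T-d)+1.$$
The inequality is strict if $b>0$, because the pieces then fail to cover $[0,T]$. Together with (2) and (3), it yields
$$2\big(mT-P(w)\big)\ge d^2+bd-1,$$
again strictly if $b>0$.

Since $P(w)$ is an integer, we always have $mT-P(w)\ge\lfloor d^2/2\rfloor$. If $T$ is odd then $b\ge1$, and strictness gives $mT-P(w)\ge d(d+1)/2$. ∎

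**Theorem 7.** *On the circle $C_n$ with $n>T\ge m$, we have $V^p(T)=\rho m/n$, while $V^o(H)=m/n$ for every $H\ge m$. Thus the constant in Theorem 5 is best possible for every $m$ and $T$.*

**Proof.** In the one-off game, walking around the circle from a random node guarantees $m/n$. Attacking a random node in a fixed window concedes no more. Theorem 5 now gives $V^p(T)\ge\rho m/n$.

A patrol of period $T<n$ cannot wind around the circle, so it is the projection of a $T$-periodic walk on $\mathbb Z$. By Lemma 6 it intercepts at most $\rho mT$ of the $nT$ attacks. The uniform attack gives the reverse inequality. ∎

### 4.3 Limiting values for large periods

Combining (1) with Theorem 5 gives
$$\Big(1-\frac{m-1}{2T}\Big)V^\infty\le V^p(T)\le V^\infty.\tag{4}$$
So the periodic value converges to the unrestricted value at a relative rate that is uniform over all graphs.

Moreover, $\rho=1$ exactly when $m=2$ and $T$ is even. The case that Alpern et al. (2017) solved by fractional covers is thus the only one in which periodicity is free on every graph.

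## 5 Solving the Game on General Graphs

### 5.1 Patrols with a short record

The credit at a given time depends on the previous $m-1$ nodes of the patrol. We shall remember only short labels of these nodes. If two nodes share a label, the credit can be underestimated but never overestimated.

We use the hashing lemma of Fredman et al. (1984). Let $p$ be a prime with $n<p\le2n$. For every set of at most $s$ nodes, at least one of the maps
$$i\mapsto (ai\bmod p)\bmod 2s^2,\qquad 1\le a<p,$$
is injective on that set. Let $\mathcal F$ be this family for $s=4m$. It has fewer than $2n$ members, each using at most $32m^2$ labels.

No single labeling need suit the whole of a long patrol. We therefore keep two records, so that one can be rebuilt while the other is in use.

**Definition 8.** A **record** is a pair $(f,\sigma)$, where $f\in\mathcal F$ and $\sigma=\sigma_1\cdots\sigma_\ell$ is a word of labels with $0\le\ell\le m-1$. Its **estimate** for node $j$ is the least $h$ with $\sigma_h=f(j)$, or $\ell+1$ if there is none.

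A **state** consists of a node and two records. In the digraph $\Gamma$ of states, an arc moves to an equal or adjacent node $j$ and does one of the following to each record:

- *updates* it, by putting $f(j)$ at the front of $\sigma$ and keeping at most the first $m-1$ labels;
- *resets* it, to any member of $\mathcal F$ with the empty word.

The **reward** of the arc is the larger of the two estimates for $j$ made by the records before the move.

There are $2^{O(m\log m)}n^3$ states. For a closed walk $\omega$ along the arcs of $\Gamma$, let $b_i(\omega)$ be the total reward of its moves to node $i$.

**Proposition 9.** *Every closed walk $\omega$ of length $T$ in $\Gamma$ projects to a patrol $w$ with $b_i(\omega)\le a_i(w)$ for all $i$. Every patrol of period $T$ arises from some such $\omega$ with equality for all $i$.*

**Proof.** Repeat $\omega$ periodically. A record of length $\ell$ held at time $t-1$ was updated at each of the last $\ell$ steps. Hence $\sigma_h=f(w(t-h))$ for $h\le\ell$. Its estimate for $w(t)$ is at most $\ell+1\le m$, and is at most $g(t)$ if $g(t)\le\ell$. In all cases it is at most $c(t)$, which proves the first assertion.

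The estimate equals $c(t)$ if $\ell=m-1$ and $f$ is injective on the set $\{w(t-m+1),\dots,w(t)\}$. Given a patrol $w$, we arrange that one of the records has this property at every time.

If $T<2m$, choose a labeling that is injective on all nodes of $w$, use words of length $m-1$, and never reset.

If $T\ge2m$, divide the time circle into $2\lfloor T/(2m)\rfloor$ consecutive blocks $B_j$, each of length between $m$ and $2m$. At the last time of $B_j$, reset the first record if $j$ is odd and the second if $j$ is even. Choose its new labeling to be injective on $w(B_{j+1}\cup B_{j+2})$, a set of at most $4m$ nodes. Make no other resets. That record reaches full length during $B_{j+1}$ and gives the exact credit throughout $B_{j+2}$. The number of blocks is even, so this schedule has period $T$. ∎

### 5.2 Optimal strategies

**Theorem 10.** *For every graph and all $2\le m\le T$, the value $V^p(T)$ and optimal strategies for both players can be computed exactly in time*
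$$2^{O(m\log m)}(n+\log T)^{O(1)}.$$
*The Patroller's strategy mixes at most $n$ patrols and applies a uniform time shift. Each patrol is given in a compressed form from which any position $w(t)$ can be read within the same time bound.*

*Furthermore, $V^\infty=V^p(T)$ for some $T$, and $V^\infty$ can be computed in time $2^{O(m\log m)}n^{O(1)}$.*

**Proof.** Consider the linear program
$$\text{maximize }\sum_i\nu_i\quad\text{subject to}\quad\nu\ge0,\qquad\sum_i\frac{b_i(\omega)}{T}\,\nu_i\le1,\tag{5}$$
with one constraint for each closed walk $\omega$ of length $T$ in $\Gamma$. By Proposition 9, these constraints are equivalent to $\sum_i a_i(w)\nu_i\le T$ for all patrols $w$. Stationary patrols give $\nu_i\le1$, so the optimum $\hat\nu$ is finite.

For an optimal $\nu$, attacking node $i$ with probability $\nu_i/\hat\nu$ at a uniform time concedes at most $1/\hat\nu$. An optimal dual solution consists of weights $\mu(\omega)\ge0$ of total $\hat\nu$, with $\sum_\omega\mu(\omega)b_i(\omega)/T\ge1$ for all $i$. Playing the projection of $\omega$ with probability $\mu(\omega)/\hat\nu$ and a uniform time shift guarantees $1/\hat\nu$. Both strategies are therefore optimal.

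To find a violated constraint for a given $\nu\ge0$, multiply the reward of each move to $i$ by $\nu_i$. We need a closed walk of length exactly $T$ and maximum weight. Take the $T$th power of the weight matrix in the $(\max,+)$ algebra and read its largest diagonal entry. Repeated squaring uses $O(\log T)$ matrix products. With each entry of each product, store a maximizing intermediate state and the reward vector of the corresponding walk. These tables supply the constraint and the compressed walk.

We now apply the ellipsoid method (Grötschel et al. 1988, Theorem 6.4.9 and Lemma 6.5.15). Given a separation routine for a rational polytope, it finds an optimal solution and a basic optimal dual solution supported on inequalities returned by the routine. Its running time and number of calls are polynomial in the dimension and the encoding lengths of the objective and of a single inequality. Here these are polynomial in $n$ and $\log T$. A basic dual solution has at most $n$ positive weights, so the first part follows.

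For the second part, consider nonnegative circulations of total mass $1$ on the arcs of $\Gamma$. Maximize the least, over nodes $i$, of the expected reward from moves to $i$. This is a linear program of size $2^{O(m\log m)}n^{O(1)}$.

By Proposition 9, every mixture of patrols of period $T$ gives such a circulation with rewards $\mathbb E[a_i(w)]/T$. Conversely, a circulation is a mixture of uniform distributions on directed cycles. These cycles can all be repeated to a common length $T\ge m$. By Lemma 1 and Proposition 9, the optimum is $\max_TV^p(T)$, and this maximum is attained. By (4) it equals $V^\infty$. ∎

For $m=2$ and even $T$, the optimum of (5) is the fractional independence number used by Alpern et al. (2017).

### 5.3 A matching lower bound

The factor $\log m$ in the exponent comes from remembering the order of recent visits. To show that it is needed, we first encode a directed routing problem in the game.

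A *paired digraph* is a digraph whose vertices are partitioned into pairs. A closed directed walk, repeated periodically, is *$M$-spaced* if any two visits to the same pair are at least $M$ steps apart. A finite mixture of such walks is *balanced* if all pairs have the same expected number of visits per period.

Given a paired digraph $D$, we construct an undirected graph $Q(D)$. Replace each pair by a ladder with nine nodes. It has three rungs $a_hc_hb_h$ for $h=1,2,3$, each a path with middle node $c_h$, and two rails $a_1a_2a_3$ and $b_1b_2b_3$. Associate the two vertices of the pair with the two routes
$$a_1c_1b_1\;b_2c_2a_2\;a_3c_3b_3\qquad\text{and}\qquad b_1c_1a_1\;a_2c_2b_2\;b_3c_3a_3.$$
For every arc $u\to v$ of $D$, join the last node of the route for $u$ to the first node of the route for $v$.

**Proposition 11.** *Let $M\ge2$ and $m=9M-2$, and let $n$ be the number of nodes of $Q(D)$.*

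*(a) If $D$ has an $M$-spaced Hamiltonian cycle, then $V^p(2n)=m/n$.*

*(b) If $V^p(T)=m/n$ for some $T$, then $D$ has a balanced mixture of $M$-spaced closed walks.*

**Proof.** (a) Concatenate the routes along the cycle. The resulting patrol has period $2n$ and visits every node twice. The positions of a node in the two routes of its ladder differ by at most $2$, so every gap is at least $9M-2$. Now apply Lemma 1.

(b) By Lemma 1, some mixture of clean patrols visits all nodes equally often in expectation. Note that $m>6$.

A clean patrol neither waits nor immediately turns back. So every visit to $c_h$ is the middle of a crossing of rung $h$, and distinct crossings occupy disjoint times. Each patrol therefore visits $a_h$ and $b_h$ at least as often as $c_h$. Since the expectations are equal, equality holds in every patrol of positive probability. Each such patrol is a concatenation of rung crossings.

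A crossing of a middle rung is preceded and followed by crossings of outer rungs of the same ladder. These outer rungs differ, since otherwise $c_1$ or $c_3$ would have a gap of $6$. Hence each middle crossing is the center of one of the two routes, traversed forwards or backwards. Two such traversals cannot share an outer crossing, since $c_2$ would then have a gap of $6$. Comparing the expected numbers of visits to $c_1,c_2,c_3$ as before, we see that each patrol is a concatenation of complete traversals.

No ladder edge joins two of $a_1,b_1,a_3,b_3$. Consecutive traversals are thus linked by edges coming from arcs of $D$. Each of these joins a third rung to a first rung, so the traversals in a patrol are all forwards or all backwards. After reversing time if necessary, the patrol describes a closed directed walk in $D$.

This walk is $M$-spaced, because otherwise some $c_2$ would have a gap of at most $9(M-1)<m$. Visits to a pair correspond to visits to its node $c_2$, so the mixture is balanced. ∎

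The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. We use the following problem. Given a list of *conflicts*, each consisting of two distinct cells of a $K\times K$ table, is there a permutation $\pi$ whose cells $(i,\pi(i))$ do not include both cells of any conflict? This is the $K\times K$ Permutation Clique problem, with conflicts as non-edges. Under ETH it cannot be solved in time $2^{o(K\log K)}$ (Lokshtanov et al. 2018, Corollary 2.6).

**Theorem 12.** *Assuming ETH, no algorithm decides whether $V^p(T)=m/n$ in time $2^{o(m\log m)}n^{O(1)}$, even on connected graphs with $T=2n$. The same holds for deciding whether $V^\infty=m/n$.*

**Proof.** We may assume that there is at least one conflict. By repeating conflicts, make their number $R$ even and at least $4$, with $R=O(K^4)$. Call the $2K$ rows and columns *symbols*.

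The digraph $D$ has one *stage* for each conflict $r$, with $r$ taken modulo $R$. Stage $r$ contains a directed path of three *gates*, one *spare* vertex, and an arc $e^r_{\rm in}\to e^r_{\rm out}$ for each symbol $e$. Its other arcs go:

- from the last gate to the in-vertex of every row;
- from the out-vertex of row $i$ to the in-vertex of column $j$, unless $(i,j)$ belongs to conflict $r$;
- from the out-vertex of every row to the spare, and from the spare to the in-vertex of every column;
- from the out-vertex of every column to the in-vertex of every row, and to the first gate of stage $r+1$.

Pair $e^r_{\rm out}$ with $e^{r+1}_{\rm in}$. Pair the gates and spare of stage $r$ with their counterparts in stage $r+R/2$. A stage has $L=4K+4$ vertices, and we set $M=L-2$.

Suppose that a walk passes through stages $r$ and $r+1$, visiting each of their vertices once. Let the symbol $e$ come in positions $h$ and $h'$ in the two orders of symbols. The time from $e^r_{\rm out}$ to $e^{r+1}_{\rm in}$ is
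$$L-1+2(h'-h)+\eta,\qquad\eta\in\{-1,0,1\},\tag{6}$$
where $\eta$ accounts for the positions of the spares. Rows and columns alternate, starting with a row, so $h'-h$ is even.

First suppose that $\pi$ is a solution. In every stage, use the order row $1$, column $\pi(1)$, row $2$, column $\pi(2)$, and so on. At most one of the required row-to-column arcs is missing. Use the spare in its place, or at any row-to-column step if none is missing. This gives a Hamiltonian cycle.

By (6), the cycle takes between $M$ and $L$ steps from $e^r_{\rm out}$ to its partner, and at least $(R-1)L$ steps to return. All other partners are separated by a whole stage in both directions. The cycle is thus $M$-spaced, and Proposition 11(a) gives $V^p(2n)=m/n$.

Conversely, suppose that $V^p(T)=m/n$ for some $T$, and take the balanced mixture given by Proposition 11(b). A stage has only $4K+1<M$ vertices other than gates. An $M$-spaced walk therefore cannot repeat a vertex during one passage through a stage. So each closed walk makes a positive number of laps through the stages, visiting every gate once per lap and every other vertex at most once per lap. Balance forces each walk of positive probability to visit every vertex in every lap.

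Fix one such walk. If $h'<h$ in (6), then $h'\le h-2$ and the time is at most $L-4<M$, which is impossible. No symbol moves earlier from one stage to the next, so all stages have the same order of symbols. Let $\pi(i)$ be the column following row $i$. If $\pi$ included both cells of conflict $r$, the spare of stage $r$ would be used twice in one passage. Hence $\pi$ is a solution.

We have shown that a solution exists if and only if $V^p(2n)=m/n$, and also if and only if $V^p(T)=m/n$ for some $T$. By Lemma 1, (1) and Theorem 10, the last condition is equivalent to $V^\infty=m/n$. The graph $Q(D)$ is connected, with $n=O(K^5)$ and $m=36K+16$. An algorithm as in the statement would solve the permutation problem in time $2^{o(K\log K)}$. ∎

## 6 Multiple Patrollers

Now let $k$ Patrollers randomize jointly, with an attack intercepted if any of them intercepts it. In the periodic game, each of the $k$ walks must have period $T$.

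**Proposition 13.** *Theorem 5 holds for every team size $k$, and its constant is best possible for every $k$.*

**Proof.** Fold all $k$ walks with the same $\alpha$ and $\beta$. The proof of Theorem 5 applies, with $S$ now recording the times at which some Patroller is at $i$.

For sharpness, take $C_n$ with $n>T$ and $n\ge km$. Patrollers circling at mutual distances of at least $m$, with a random rotation, achieve the one-off value $km/n$. By Lemma 6, the uniform attack holds a periodic team to $k\rho m/n$. ∎

Alpern et al. (2017) ask when the team value equals $\min\{kV,1\}$, where $V$ is the value for one Patroller. They observe that it does so on the line when $m=2$ and $T$ is even. For longer attacks the dependence on $k$ can be different. For even $T$, define
$$r_s=\min\Big\{m,\ \frac T2+1,\ \Big\lceil\frac{m+s}2\Big\rceil\Big\}\quad(1\le s\le T/2),\qquad \Phi(n,k)=\frac2T\sum_{s=1}^{T/2}\min\Big\{1,\frac{kr_s}n\Big\}.$$

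**Theorem 14.** *Let $T$ be even, $2\le m\le T$ and $k\ge1$. On the circle $C_n$ with $n>T$, the periodic game with $k$ Patrollers has value $\Phi(n,k)$. The uniform attack is optimal. It is optimal for the Patrollers to zigzag in step from points spaced as evenly as possible, with a common random rotation and time shift.*

*On the line $L_n$, for any $n$, the value lies between $\Phi(n+T,k)$ and $\Phi(n,k)$.*

**Proof.** List the windows $J_1,J_2,\dots$ in $\mathbb Z$ in nondecreasing order of $\max_{t\in J}|t|$. The first $s$ have consecutive starting times, exactly the first $m$ contain $0$, and
$$\max_{t\in J_s}|t|=\lceil(m+s)/2\rceil-1.\tag{7}$$

*The Patrollers' strategy.* We have $|z(J_s)|=r_s$ for $s\le T/2$. If $s\le m$, this follows from (7) because $0\in J_s$. If $m<s\le T/2$, then $z$ is strictly monotone on $J_s$ and both sides equal $m$. Since $z(t+T/2)=T/2-z(t)$, the $T$ windows of a period have these sizes twice over.

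The spacings between Patrollers are $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. In a window where each covers $r$ nodes, the team therefore covers $\min\{n,kr\}$ nodes. So the stated strategy guarantees $\Phi(n,k)$ on $C_n$.

For the line, regard $L_n$ as an arc of $C_{n+T}$. No zigzag can cross the whole complementary arc. Replace each excursion outside $L_n$ by waiting at the relevant end, and station anywhere those Patrollers who never enter $L_n$. This guarantees $\Phi(n+T,k)$.

*The upper bound on the line.* Sort the positions of the Patrollers at each time. This gives $T$-periodic walks $u_1\le\dots\le u_k$ that intercept the same attacks. Let $A_j(J)$ and $B_j(J)$ be the minimum and maximum of $u_j$ on $J$. Let $A_j^s$ and $B_j^s$ be their respective $s$th largest values over the $T$ windows. Setting $r_{T+1-s}=r_s$, we claim that
$$B_j^s-A_j^s+1\le r_s\qquad(1\le s\le T).\tag{8}$$

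The bound $m$ holds because $B_j(J)\le A_j(J)+m-1$ for every $J$. The bound $T/2+1$ holds because $u_j$ visits at most that many nodes. For the remaining bound, measure time from a maximum of $u_j$. By (7), at least $s$ windows have minimum at least $\max u_j-\lceil(m+s)/2\rceil+1$. This proves (8) for $s\le T/2$, and reflecting the line gives the other half.

With $B_0=0$ and $A_{k+1}=n+1$, the number of attacks that are missed is
$$U=\sum_{j=0}^k\sum_J\big(A_{j+1}(J)-B_j(J)-1\big)^+.$$
For a convex function $\phi$, the sum $\sum_t\phi(x_t-y_t)$ is least when the two sequences are sorted in the same order, as exchanging an inverted pair shows. Apply this for each $j$, and then use $\sum x_j^+\ge(\sum x_j)^+$ and (8). We obtain
$$U\ge\sum_{s=1}^T\Big(n-\sum_{j=1}^k(B_j^s-A_j^s+1)\Big)^+\ge\sum_{s=1}^T(n-kr_s)^+.$$
Thus at most $\sum_{s=1}^T\min\{n,kr_s\}=nT\,\Phi(n,k)$ attacks are intercepted.

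*The upper bound on the circle.* Suppose that a team on $C_n$ intercepts $X$ attacks. Since $n>T$, its walks lift to $T$-periodic walks in $[1-n,2n]$. Take their translates by $0,n,\dots,(\ell-1)n$. These $\ell k$ walks intercept at least $\ell X$ attacks on a line with $(\ell+2)n$ nodes. Hence
$$\ell X\le\sum_{s=1}^T\min\{(\ell+2)n,\ \ell kr_s\}.$$
Dividing by $\ell$ and letting $\ell\to\infty$ gives $X\le nT\,\Phi(n,k)$. ∎

To illustrate, return to $m=5$ and $T=24$, on a perimeter with $100$ nodes. The numbers $r_s$ are $3,4,4$, followed by nine fives. Twenty unrestricted Patrollers intercept every attack. With daily schedules, twenty achieve $14/15$ and twenty-five achieve $47/48$. Certain interception requires $34$ Patrollers, whereas the formula $\min\{kV,1\}$ would predict $22$.

## 7 Conclusions

On any undirected network, prescribing the period costs at most the fraction $(m-1)/(2T)$ of the unrestricted value, and the exact worst case occurs on large circles. For one Patroller, an exact solution takes time $2^{O(m\log m)}$ times a fixed polynomial, and under ETH the order of this exponent cannot be improved. The constants in the algorithm are large, and we have not tried to make it practical.

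We have not determined the worst-case ratio $V^p(T)/V^o(T)$ for $T<2m-1$, where folding needs a horizon longer than $T$. Theorem 14 does not cover odd periods, or circles short enough for a patrol to wind around them. It would also be interesting to know whether the periodic game on trees can be solved in time polynomial in $m$ as well as in $n$ and $\log T$.
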